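# Fluctuations of maximum likelihood estimators in all metrics: convex Gaussian and smooth density models

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\hat\theta$ be the maximum likelihood estimator in a Gaussian shift experiment whose parameter set $\Theta$ is convex, and is either closed in $\mathbb R^N$ or compact and pregaussian in $\ell^2$. We prove that, for every metric and every true parameter, the expected distance between two independent copies of $\hat\theta$ is at most twice the minimax risk over $\Theta$ in that metric. The constant 2 is sharp. Thus the centred estimator attains the minimax risk, up to a factor 2, in all norms at once. If $\Theta$ is compact, we also construct one prior for which the uncentred estimator is Bayes, up to a factor $2+2\sqrt2$, in all norms at once. We prove an asymptotic version of the first result, in probability, for density estimation over any closed convex set of densities on $(0,1)$ that is bounded away from zero and bounded in a Sobolev space of order $t>1$. The proofs rest on a coupling theorem: two *independent* draws from a 1-Lipschitz image of the standard Gaussian law can be made to generate the *same* observation in standard Gaussian noise.

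**Keywords** Nonparametric maximum likelihood estimator · Minimax risk · Plug-in property · Approximate admissibility · Coupling

**Mathematics Subject Classification** Primary: 62G05 · 62C20; Secondary: 62C15 · 60E15

## 1 Introduction

A maximum likelihood estimator (MLE) is defined without reference to a loss function. Its general theory in infinite dimensions is nevertheless tied to one loss, the Hellinger or $L^2$-distance; see [3,19]. Other losses, such as the sup-norm, have been handled by arguments adapted to the model; see, e.g., [18,20].

Nickl [16] showed that the MLE over a Sobolev ball of densities is also optimal in a range of weak metrics. In [16, Sect. 2.1] he asked in what sense an infinite-dimensional MLE uses all the information in the model. He conjectured that, in models with a convergent bracketing integral, it attains the minimax rate in "most (if not all) metrics".

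Such a principle needs a qualification. Bickel and Ritov [2] showed that no estimator combines the minimax $L^2$-rate with $\sqrt n$-estimation of a very large family of linear functionals; see also Remark 3.4.1. We prove that, for the MLE in convex Gaussian models, bias is the *only* obstruction.

Section 2 treats Gaussian shift experiments with a convex parameter set $\Theta$ that is closed in $\mathbb R^N$, or compact and pregaussian in $\ell^2$. Theorem 2 states that two independent copies of the MLE satisfy
$$
\mathbb E\,d(\hat\theta,\hat\theta')\le 2\,\inf_\delta\sup_{\theta\in\Theta}\mathbb E_\theta\, d(\delta,\theta)
$$
for every metric $d$ and at every true parameter, including boundary points. The competitor $\delta$ may be tailored to $d$. Theorem 3 includes the bias: for compact $\Theta$, and whatever the norm, no estimator improves on the MLE by more than a factor $2+2\sqrt2$ throughout $\Theta$. Theorem 4 carries the first result over, asymptotically and in probability, to all closed convex subsets of the density model of [16] on $(0,1)$ with smoothness $t>1$. All three follow from the coupling in Theorem 1.

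The closest earlier results concern squared Euclidean loss. Kur, Putterman and Rakhlin [12] proved that the variance of least squares over a convex class is at most of the order of the minimax rate. Chatterjee [5] proved admissibility up to a universal constant; see also [7,12]. To our knowledge, neither statement was known for general norms, with any constant independent of the dimension.

Section 3 gives consequences for norms, for Bayes risks and for plug-in estimation. Proofs are in Sect. 4.

### 1.1 Notation and definitions

The space $H$ is $\mathbb R^N$ or $\ell^2$, with norm $|\cdot|$. The standard Gaussian measure on $\mathbb R^N$ is $\gamma_N$, and $\xi$ denotes a vector or sequence of independent $N(0,1)$ variables. For a matrix, $\|\cdot\|_{\rm op}$ is the operator norm and $\|\cdot\|_*$ is its dual norm, the sum of the singular values. The norm of the Sobolev space $W_2^t(0,1)$ is $\|\cdot\|_{t,2}$.

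The word *metric* is used in a wide sense. It refers to a measurable map from the parameter set into a measurable space, together with a jointly measurable pseudo-metric $d$ on that space with values in $[0,\infty]$. Estimators take values in this space, and the map is suppressed from the notation. For example, $|\Phi(\theta)-\Phi(\theta')|$ is a metric for every Borel functional $\Phi$.

A *convex loss* is a convex, even, lower semicontinuous function $\ell:H\to[0,\infty]$. A *norm* is a positively homogeneous convex loss. After identifying $\ell^2$ with $L^2(0,1)$, this covers the $L^p$-norms, the Sobolev norms and $\sup_{f\in\mathcal F}|\langle f,\cdot\rangle|$ for any $\mathcal F\subseteq L^2$.

Finally, $\mathcal L_\sigma$ is the weak closure of the set of laws $\gamma_N\circ T^{-1}$, where $N$ is arbitrary and $T:\mathbb R^N\to H$ is $\sigma$-Lipschitz.

## 2 The MLE in arbitrary metrics

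We observe
$$
Y=\theta+\sigma\xi \tag{1}
$$
with $\sigma>0$, and write $Q_\theta$ for the law of $Y$. This covers fixed-design Gaussian regression and the white noise model.

**Condition 1** *The set $\Theta\subseteq H$ is non-empty, closed and convex. If $H=\ell^2$, it is moreover compact and pregaussian, in the sense that $\sum_k\xi_k\theta_k$ almost surely converges uniformly in $\theta\in\Theta$.*

The requirement in $\ell^2$ holds whenever the entropy integral of $\Theta$ converges. In $\mathbb R^N$ there is no restriction on the size of $\Theta$.

The MLE $\hat\theta$ is the unique maximizer of $\langle Y,\theta\rangle-|\theta|^2/2$ over $\Theta$. In $\mathbb R^N$ it is the projection of $Y$ onto $\Theta$, and hence a $\sigma$-Lipschitz function of $\xi$. We shall use its sampling distribution as a prior, to which the following theorem applies.

**Theorem 1** *Let $\pi\in\mathcal L_\sigma$. There are random elements $\vartheta,\vartheta',Y$ on one probability space such that*

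1. *$\vartheta$ and $\vartheta'$ are independent, each with law $\pi$;*
2. *the law of $Y$ given $\vartheta$ is $Q_\vartheta$, and the law of $Y$ given $\vartheta'$ is $Q_{\vartheta'}$.*

The Lipschitz constant cannot be increased. Indeed, if $H=\mathbb R$ and $\pi=N(0,s^2)$, the two properties imply $\operatorname{Var}(Y-\vartheta-\vartheta')=\sigma^2-s^2$.

**Theorem 2** *Assume Condition 1 and let $\theta_0\in H$. Let $\hat\theta,\hat\theta'$ be the MLEs computed from two independent observations with law $Q_{\theta_0}$. Then, for every metric $d$ and every $r\ge0$,*
$$
\mathbb E\,d(\hat\theta,\hat\theta')\le2\inf_\delta\sup_{\theta\in\Theta}\mathbb E_\theta\,d(\delta,\theta), \tag{2}
$$
$$
\Pr\big(d(\hat\theta,\hat\theta')>2r\big)\le2\inf_\delta\sup_{\theta\in\Theta}Q_\theta\big(d(\delta,\theta)>r\big), \tag{3}
$$
*where the infima extend over all estimators. The factor 2 in (2) cannot be replaced by a smaller universal constant, even for norms.*

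The next theorem concerns the full estimation error.

**Theorem 3** *Assume Condition 1 and let $\Theta$ be compact. There is a probability measure $\pi$ on $\Theta$, depending only on $\Theta$ and $\sigma$, such that for every convex loss $\ell$ and every estimator $\delta$*
$$
\int\mathbb E_\theta\,\ell\Big(\frac{\hat\theta-\theta}{2+2\sqrt2}\Big)\,\pi(d\theta)\le\int\mathbb E_\theta\,\ell(\delta-\theta)\,\pi(d\theta). \tag{4}
$$

We now turn to independent observations $X_1,\dots,X_n$ from a density on $(0,1)$. The model of [16] is
$$
\mathcal P_t=\Big\{p\in W_2^t(0,1):\ \textstyle\int p=1,\ p\ge\zeta,\ \|p\|_{t,2}\le D\Big\}.
$$

**Condition 2** *The constants satisfy $t>1$, $\zeta>0$ and $D<\infty$. The model $\mathcal P\subseteq\mathcal P_t$ is convex and closed in the sup-norm, and it contains the true density $p_0$.*

The density $p_0$ need not be an internal point of $\mathcal P$. Let $\hat p_n$ be any measurable maximizer of $\sum_i\log p(X_i)$ over $\mathcal P$; one exists by [16, Lemma 3 and Proposition 5].

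**Theorem 4** *There is a sequence $\varepsilon_n\to0$, depending only on $t,\zeta,D$, with the following property. Assume Condition 2, and let $\hat p_n'$ be an independent copy of $\hat p_n$. Then, for every metric $d$ and every $r\ge0$,*
$$
\Pr\big(d(\hat p_n,\hat p_n')>2r\big)\le2\inf_\delta\sup_{p\in\mathcal P}\mathbb P_p^n\big(d(\delta,p)>r\big)+\varepsilon_n, \tag{5}
$$
*where $\delta$ ranges over all estimators based on $n$ observations.*

### 2.1 Discussion

The usual way to compare an estimator with the minimax risk is to bound both by an entropy quantity. For a general metric no such description of the minimax risk is at hand. Theorem 1 makes it unnecessary. An estimator that is accurate throughout $\Theta$ must be close to $\vartheta$ and to $\vartheta'$ at the same time, so these two must be close to each other.

For a single linear functional, a bound of the same order as (2) follows from Gaussian concentration and Le Cam's two-point method. Theorem 1 plays the role of that method for high-dimensional losses. It also differs from the van Trees inequality [9] and from the information-theoretic bounds of [6]: it involves neither a quadratic loss nor small-ball probabilities.

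Property 2 of Theorem 1 alone is easy to arrange, by drawing twice from the posterior. Such draws are dependent, and in high dimensions their joint law can be nearly singular to $\pi\otimes\pi$. Since $d$ is arbitrary, we need exact independence.

Song observed that a centred 1-Lipschitz image of a standard Gaussian vector is the average of two standard Gaussian vectors; see [10, Lemma 2.3]. That representation is related to ours, but it does not make the noise independent of the signal, as (1) requires.

The proof of Theorem 3 borrows two ideas. Using the maximizer of a Gaussian process as a prior is due to Chatterjee [5]. Removing the bias by a fixed point theorem is due to Kur, Putterman and Rakhlin [12]. The Euclidean admissibility theorems of [5,7] also cover unbounded sets, which Theorem 3 does not.

## 3 Some implications of Theorems 1–4

### 3.1 The centred MLE in all norms

**Corollary 1** *Assume Condition 1 and let $\theta_0\in\Theta$. For every convex loss $\ell$,*
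$$
\mathbb E_{\theta_0}\,\ell\Big(\frac{\hat\theta-\mathbb E_{\theta_0}\hat\theta}{2}\Big)\le\inf_\delta\sup_{\theta\in\Theta}\mathbb E_\theta\,\ell(\delta-\theta).
$$
*In particular, if $\|\cdot\|$ is a norm and $R$ is the corresponding minimax risk, then*
$$
\|\mathbb E_{\theta_0}\hat\theta-\theta_0\|\le\mathbb E_{\theta_0}\|\hat\theta-\theta_0\|\le\|\mathbb E_{\theta_0}\hat\theta-\theta_0\|+2R .
$$

Thus, under Condition 1, the MLE attains the minimax rate in a given norm if and only if its maximal bias is at most of that order. If $\Theta$ is symmetric about $\theta_0$, the bias at $\theta_0$ vanishes, and the risk there is at most $2R$ in every norm.

### 3.2 A lower bound for Bayes risks

**Corollary 2** *In the model (1), let $\pi\in\mathcal L_\sigma$. For every metric $d$,*
$$
\inf_\delta\int\mathbb E_\theta\,d(\delta,\theta)\,\pi(d\theta)\ge\frac12\iint d(\theta,\theta')\,\pi(d\theta)\pi(d\theta')\ge\frac12\inf_c\int d(c,\theta)\,\pi(d\theta).
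$$

For such a prior, the data can at best halve the risk of the best constant estimator. By Caffarelli's contraction theorem [4], this applies to every prior on $\mathbb R^N$ with a density $e^{-U}$ such that $\nabla^2U\ge\sigma^{-2}I$.

### 3.3 Plug-in estimation in the density model

**Corollary 3** *Assume Condition 2, and let $d$ be a metric. Suppose that some estimators satisfy $d(\delta_n,p)=O_{\mathbb P_p}(r_n)$ uniformly in $p\in\mathcal P$. Then there are non-random $c_n\in\mathcal P$, depending on $p_0$ and $d$, such that $d(\hat p_n,c_n)=O_{\mathbb P}(r_n)$.*

This bears on two questions in [16]. First, suppose that some estimator is uniformly $\sqrt n$-consistent in $\ell^\infty(\mathcal F)$, where $\mathcal F\subseteq L^2$. Then the MLE fluctuates at rate $n^{-1/2}$ in $\ell^\infty(\mathcal F)$, whether or not $\mathcal F$ is Donsker.

Second, let $\Phi(p)=\|D^\alpha p\|_2^2$ for an integer $\alpha\ge1$. It is conjectured in [16, Sect. 3.3] that $\Phi(\hat p_n)$ is not $\sqrt n$-consistent when $1/4<t-2\alpha\le1/2$. Over a periodic Sobolev ball with $t>2\alpha+1/4$, the functional is uniformly $\sqrt n$-estimable; see [13]. For the densities $p\ge\zeta$ in such a ball, Corollary 3 shows that any failure of the plug-in MLE is a deterministic shift.

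### 3.4 Remarks and extensions

1. (*Centring is needed*) The following is an elementary form of the phenomenon in [2]. Let $\sigma=1$, $a=N^{-1/4}$ and $\Theta=[-a,a]^N$. Suppose that $\delta$ is minimax up to a factor $C$, in root mean square, for the Euclidean norm and for every linear functional.

   Let $\vartheta$ be uniform on the vertices. Comparison with the estimator $Y$ gives $\mathbb E\langle\vartheta,\vartheta-\delta\rangle\le Ca\sqrt N$. Comparison with the estimator $0$, together with $|\mathbb E(\vartheta\mid Y)|\le a^2|Y|$, gives $\mathbb E\langle\vartheta,\delta\rangle\le\sqrt2(C+1)a^3N$. Adding these bounds yields $N^{1/4}\le C+\sqrt2(C+1)$. So no estimator satisfies the uncentred version of Corollary 1 with a universal constant.

2. (*Convexity is needed*) Let $\sigma=1$, $\Theta=\{0\}\cup\{\theta\in\mathbb R^N:|\theta|=2\sqrt N\}$ and $\Phi=1_{\{0\}}$. Thresholding $|Y|$ shows that the minimax risk for $\Phi$ tends to zero as $N\to\infty$. The MLE equals zero when $|Y|<\sqrt N$, and is non-zero when $|Y|>\sqrt N$. Hence the left side of (2) tends to $1/2$ at $\theta_0=0$.

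3. (*Penalties and inverse problems*) In $\mathbb R^N$, the proofs of (2)–(4) use only that $\hat\theta$ is a 1-Lipschitz function of $Y$ with values in $\Theta$. These inequalities therefore persist if a continuous convex penalty is subtracted from the log-likelihood. Theorem 2 also covers observations $K\theta+\sigma\xi$ with $K$ an injective matrix: apply it to $K\Theta$ with the metric $d(K^{-1}\cdot,K^{-1}\cdot)$.

4. (*The range $1/2<t\le1$*) This range is allowed in [16], but it is not covered by Theorem 4. Our Gaussian approximation of $\hat p_n$ needs $t>1$, and we do not know whether (5) holds for all convex submodels without it. In white noise, Theorems 2 and 3 cover all closed convex subsets of Sobolev balls of order $t>1/2$.

## 4 Proofs and preliminary results

Section 4.1 proves an auxiliary Gaussian inequality. Section 4.2 uses its dual form to construct the coupling for experiments with finitely many outcomes. The theorems and corollaries are proved in Sects. 4.3 and 4.4.

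### 4.1 An inequality for Gaussian measures

For a square-integrable random vector $X$ in $\mathbb R^k$, let $M(X)$ be the supremum of $\mathbb E\langle X,Z\rangle$ over all couplings of $X$ with $Z\sim\gamma_k$. This is Fernique's functional; see [8] for references and for a soft-max version. The Cauchy–Schwarz inequality and the singular value decomposition give
$$
M(aX+b)=aM(X),\quad |M(X)-M(X')|\le\big(k\,\mathbb E|X-X'|^2\big)^{1/2},\quad M(B\xi)\le\|B\|_* \tag{6}
$$
for $a\ge0$, $b\in\mathbb R^k$ and any matrix $B$.

**Proposition 1** *Every $g\in C_c^\infty(\mathbb R^N;\mathbb R^k)$ satisfies $M(g(\xi))\le\mathbb E\|\nabla g(\xi)\|_*$.*

This isoperimetric inequality is only a tool here, and we claim no priority for it. It is closely related to the Gaussian multi-bubble theorem [15]. The heat-flow step of the proof follows Bakry and Ledoux [1]. Concavity in a Gram matrix also figures in recent work on Euclidean multi-bubbles [21].

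Let $q\ge2$, let $\mu\in\mathbb R^q$ be a probability vector with positive entries, and let $\Sigma$ be the Gram matrix of vectors $g_1,\dots,g_q\in\mathbb R^k$. With $Z\sim\gamma_k$, put
$$
L(m,\Sigma)=\mathbb E\log\sum_ie^{m_i+\langle g_i,Z\rangle},\qquad F(\mu,\Sigma)=\min_{m\in\mathbb R^q}\{L(m,\Sigma)-\langle\mu,m\rangle\}.
$$
Let $w(z)$ be the probability vector with entries proportional to $e^{m_i+\langle g_i,z\rangle}$. The Hessian of $L$ in $m$ is
$$
A=\mathbb E\big(\operatorname{diag}w(Z)-w(Z)w(Z)^T\big),
$$
which is positive definite on $\mathbf 1^\perp$.

Adding a constant to $m$ leaves the objective unchanged, and $L\ge\max_im_i$. Hence there is a unique minimizer in $\mathbf 1^\perp$. From now on $w$ and $A$ refer to this minimizer. We have $\mathbb Ew(Z)=\mu$. By the implicit function theorem, $F$ is smooth in $\mu$, with Hessian $-A^{-1}$ on $\mathbf 1^\perp$.

**Lemma 1** *For every positive semidefinite $\Sigma'$,*
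$$
F(\mu,\Sigma')\le F(\mu,\Sigma)+\tfrac12\operatorname{tr}\big((\Sigma'-\Sigma)A\big).
$$

*Proof* Put $S=\Sigma'-\Sigma$. By Gaussian interpolation, differentiating $L$ along the segment from $\Sigma$ to $\Sigma'$ amounts to applying $\frac12\sum_{i,j}S_{ij}\partial_{m_i}\partial_{m_j}$. So the derivative of $F$ along the segment is $\frac12\operatorname{tr}(SA)$, and it is continuous up to the endpoints. It suffices to prove $F''\le0$ at interior points. We use the notation $g_i,w,A$ for such a point.

*Step 1: The second derivative.* Set
$$
h=Sw,\qquad \tilde S_{ij}=S_{ij}-h_i-h_j+\langle w,h\rangle,\qquad s_i=\tilde S_{ii},\qquad \omega^2=\mathbb E\sum_{i,j}w_iw_j\tilde S_{ij}^2 .
$$
The derivatives of the log-sum-exp function are the cumulants of $w$. With primes denoting derivatives along the segment at fixed $m$, the formulas for the fourth, third and second cumulants give
$$
L''=\tfrac14\mathbb E\operatorname{Var}_w(s)-\tfrac12\omega^2,\quad \langle\nabla_mL',a\rangle=\tfrac12\mathbb E\operatorname{Cov}_w(s,a),\quad \langle a,Aa\rangle=\mathbb E\operatorname{Var}_w(a).
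$$
Therefore
$$
F''=\min_{a\in\mathbb R^q}\{L''-2\langle\nabla_mL',a\rangle+\langle a,Aa\rangle\}=\min_{a\in\mathbb R^q}\mathbb E\operatorname{Var}_w(h-a)-\tfrac12\omega^2. \tag{7}
$$

Let $\mathcal H$ be the Hilbert space of maps $y:\mathbb R^k\to\mathbb R^q$ with $\langle w,y\rangle=0$ pointwise, and with inner product $(y,y')=\mathbb E\sum_iw_iy_iy_i'$. Let $\mathcal H_0=\{a-\langle w,a\rangle\mathbf 1:a\in\mathbb R^q\}$. The last minimum in (7) is the squared distance from $\bar h=h-\langle w,h\rangle\mathbf 1$ to $\mathcal H_0$. We must show that this distance is at most $\omega/\sqrt2$.

*Step 2: A Bochner estimate.* Let $\varphi$ be the density of $\gamma_k$, and put $\rho_i=w_i\varphi$ and $\tilde g_i=g_i-\sum_jw_jg_j$. Then
$$
\nabla w_i=w_i\tilde g_i,\qquad-\nabla^2\log\rho_i=I+\sum_jw_j\tilde g_j\tilde g_j^T .
$$
For $f\in C_c^\infty(\mathbb R^k;\mathbb R^q)$ define
$$
V_i=\nabla f_i-\sum_jw_j\nabla f_j,\qquad(\mathcal Df)_i=-\rho_i^{-1}\operatorname{div}(\rho_iV_i),\qquad b_{ij}=\langle V_i,\tilde g_j\rangle .
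$$
Since $\sum_iw_iV_i=0$, we have $\mathcal Df\in\mathcal H$. Two integrations by parts with respect to each $\rho_i$ give
$$
\|\mathcal Df\|^2=\mathbb E\sum_iw_i\Big(\operatorname{tr}\big((\nabla V_i)^2\big)+|V_i|^2+\sum_jw_jb_{ij}^2\Big).
$$

Differentiating $\sum_iw_iV_i=0$ yields $\sum_iw_i\nabla V_i=-B$, where $B=\sum_iw_iV_i\tilde g_i^T$. Hence the matrices
$$
\nabla V_i+B=\sum_jw_j\nabla^2(f_i-f_j)
$$
are symmetric and have $w$-mean zero. It follows that
$$
\sum_iw_i\operatorname{tr}\big((\nabla V_i)^2\big)\ge\operatorname{tr}(B^2)=\sum_{i,j}w_iw_jb_{ij}b_{ji},
$$
and consequently
$$
\|\mathcal Df\|^2\ge2\,\mathbb E\sum_{i,j}w_iw_j\Big(\frac{b_{ij}+b_{ji}}2\Big)^2 .
$$

On the other hand,
$$
(\bar h,\mathcal Df)=\mathbb E\sum_iw_i\langle\nabla h_i,V_i\rangle=\mathbb E\sum_{i,j}w_iw_jS_{ij}b_{ij}.
$$
Here $S$ may be replaced by $\tilde S$, because $b_{ij}$ has $w$-mean zero in each index. Symmetry of $\tilde S$ and the Cauchy–Schwarz inequality now give
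$$
|(\bar h,\mathcal Df)|\le\frac\omega{\sqrt2}\,\|\mathcal Df\|. \tag{8}
$$

*Step 3: The range of $\mathcal D$.* Let $y\in\mathcal H$ be orthogonal to every $\mathcal Df$, and put $\Gamma=\varphi\,(\operatorname{diag}w-ww^T)$. Then $\sum_l\partial_l(\Gamma\partial_ly)=0$ in the sense of distributions.

We have $\Gamma\mathbf 1=0$, and the leading $(q-1)\times(q-1)$ block of $\Gamma$ is smooth and positive definite. So the differences $y_i-y_q$ solve an elliptic system with smooth coefficients, and are smooth. The same is then true of $y_i=\sum_jw_j(y_i-y_j)$.

Testing the equation against $\chi^2y$, with $\chi\in C_c^\infty(\mathbb R^k)$, gives
$$
\int\chi^2\sum_l\langle\Gamma\partial_ly,\partial_ly\rangle\le4\int|\nabla\chi|^2\langle\Gamma y,y\rangle\le4\|\nabla\chi\|_\infty^2\|y\|^2 .
$$
Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. All differences $y_i-y_j$ must be constant, that is, $y\in\mathcal H_0$.

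The closure of the range of $\mathcal D$ therefore contains $\mathcal H_0^\perp$. By (8), the distance from $\bar h$ to $\mathcal H_0$ is at most $\omega/\sqrt2$. □

*Proof of Proposition 1* *Step 1.* Let $J$ have law $\mu$. For any coupling of $J$ and $Z$ we have $\mathbb E\langle g_J,Z\rangle+\langle\mu,m\rangle\le L(m,\Sigma)$. Hence $M(g_J)\le F(\mu,\Sigma)$.

Consider the particular coupling in which $J$ has conditional law $w(Z)$. For it, $F(\mu,\Sigma)$ equals $\mathbb E\langle g_J,Z\rangle$ plus the expected entropy of $w(Z)$. Gaussian integration by parts gives $\mathbb E\langle g_J,Z\rangle=\operatorname{tr}(\Sigma A)$. Thus
$$
M(g_J)\le F(\mu,\Sigma)\le\operatorname{tr}(\Sigma A)+\log q\le M(g_J)+\log q. \tag{9}
$$

Now couple $J$ in any way with $\xi\sim\gamma_N$. For $l\le N$ put $\beta_l=(\mathbb E\,\xi_l1\{J=i\})_{i\le q}\in\mathbf 1^\perp$ and $\psi_l=A^{-1}\beta_l$. Set $\Sigma'=\sum_l\psi_l\psi_l^T$ and $a=\sum_l\langle\beta_l,A^{-1}\beta_l\rangle$, so that $a=\operatorname{tr}(\Sigma'A)$. The first inequality in (9), applied to $\Sigma'$, and Lemma 1 give
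$$
a=\mathbb E\sum_l\psi_l(J)\xi_l\le F(\mu,\Sigma')\le F(\mu,\Sigma)+\tfrac a2-\tfrac12\operatorname{tr}(\Sigma A).
$$
Using (9) once more, we obtain
$$
\sum_l\langle\beta_l,A^{-1}\beta_l\rangle\le F(\mu,\Sigma)+\log q. \tag{10}
$$

*Step 2.* Suppose first that $g$ takes the values $g_1,\dots,g_q$ on the cells $E_1,\dots,E_q$ of a partition of $\mathbb R^N$. For $0<\epsilon<1$ and $0<s\le1$, put
$$
\mu_s(x)=\Big((1-\epsilon)\Pr(x+\sqrt s\,\xi\in E_i)+\epsilon/q\Big)_{i\le q},\qquad \Psi(s)=\mathbb EF\big(\mu_s(\sqrt{1-s}\,\xi),\Sigma\big)+\log q .
$$
The heat equation and the formula for the Hessian of $F$ give
$$
\Psi'(s)=\tfrac12\,\mathbb E\sum_l\langle\partial_l\mu_s,A^{-1}\partial_l\mu_s\rangle,
$$
where $A$ corresponds to $\mu_s$ and all terms are evaluated at $\sqrt{1-s}\,\xi$.

For each $x$, the vectors $\sqrt s\,\partial_l\mu_s(x)$ are the vectors $\beta_l$ of a coupling of $\mu_s(x)$ with $\gamma_N$. Hence (10) gives $\Psi'(s)\le\Psi(s)/(2s)$, and so $\sqrt s\,\Psi(1)\le\Psi(s)$. Apply (9) and let $\epsilon\to0$. This yields
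$$
\sqrt s\,M(g(\xi))\le\int M\big(g(\sqrt{1-s}\,x+\sqrt s\,\xi)\big)\,\gamma_N(dx)+2\log q .
$$
Replacing $g$ by $\lambda g$ and letting $\lambda\to\infty$ removes the last term. By (6), the resulting inequality extends to every $g\in L^2(\gamma_N;\mathbb R^k)$.

For $g\in C_c^\infty$, Taylor's formula and (6) give $M(g(x+\sqrt s\,\xi))\le\sqrt s\,\|\nabla g(x)\|_*+O(s)$ uniformly in $x$. Divide by $\sqrt s$ and let $s\to0$. □

### 4.2 The coupling for experiments with finitely many outcomes

**Proposition 2** *Let $w_1,\dots,w_m$ be positive $C^1$-functions on $\mathbb R^N$ with sum 1, such that the scores $b_k=\nabla\log w_k$ are bounded. Let $0<\epsilon<1$. Suppose that for every $x$ there is a coupling of $K\sim(w_k(x))_k$ and $Z\sim\gamma_N$ with*
$$
b_K(x)=\epsilon\,\mathbb E(Z\mid K). \tag{11}
$$
*Then there are independent $\eta,\eta'\sim\gamma_N$ and a random index $K$ such that*
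$$
\Pr(K=k\mid\eta)=w_k(\eta),\qquad\Pr(K=k\mid\eta')=w_k(\eta').
$$

The idea is to choose, among all laws with the right conditional probabilities, one under which $\eta$ and $\eta'$ are closest to independent. We then let both variables diffuse in a way that preserves these conditional probabilities. The drifts of the two diffusions create dependence. Proposition 1 allows us to cancel this effect by correlating the driving noises.

*Proof* Write $(x,x')$ for points of $\mathbb R^{2N}$, and put $\gamma=\gamma_{2N}$. Let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $W$ be the Gaussian Sobolev space $W^{1,2}(\gamma)$.

Let $\mathcal U$ be the set of $u\in L^2(\gamma)^m$ such that
$$
u_k\ge0,\qquad\int u_k(x,x')\,\gamma_N(dx')=w_k(x),\qquad\int u_k(x,x')\,\gamma_N(dx)=w_k(x').
$$
This set is closed and convex, and it contains $u_k=w_k(x)w_k(x')/\int w_k\,d\gamma_N$. For $u\in\mathcal U$ put
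$$
r=\sum_ku_k,\qquad\Lambda(u)=\|(r-1)_+\|^2 .
$$
The functional $\Lambda$ is convex and continuous. Its sublevel sets in $\mathcal U$ are bounded, since $0\le u_k\le1+(r-1)_+$. Hence it has a minimizer $u$. We show that $r=1$ for this minimizer. The law of $(\eta,\eta',K)$ with density $u_k(x,x')$ then has the required properties.

*Step 1: Choice of the correlations.* Define
$$
l_k(x)=w_k(x)-\int\frac{u_k}{r\vee1}\,\gamma_N(dx')\ge0,\qquad l(x)=\sum_kl_k(x)=\int(1-r)_+\,\gamma_N(dx').
$$
With the convention $0/0=0$, put
$$
\tilde u_k=\frac{u_k}{r\vee1}+(1-r)_+\frac{l_k(x)}{l(x)},\qquad v=\sum_k\tilde u_k\,b_k(x).
$$
Then $\sum_k\tilde u_k=1$ and $\int\tilde u_k\,\gamma_N(dx')=w_k(x)$. So, for almost every $x$, the functions $\tilde u_k(x,\cdot)$ define a coupling of $\eta'\sim\gamma_N$ with $K\sim(w_k(x))_k$.

Adjoin the vector $Z$ of (11), conditionally independent of $\eta'$ given $K$. For $G\in C_c^\infty(\mathbb R^{2N};\mathbb R^N)$, Proposition 1 gives
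$$
\int\langle v,G\rangle\,\gamma_N(dx')=\epsilon\,\mathbb E\langle Z,G(x,\eta')\rangle\le\epsilon\int\|\nabla_{x'}G\|_*\,\gamma_N(dx').
$$
Integrate over $x$, and apply the Hahn–Banach theorem in the space of $\gamma$-integrable matrix fields with norm $\int\|\cdot\|_*\,d\gamma$. We obtain a matrix field $\tau$ with $\|\tau\|_{\rm op}\le\epsilon$ and
$$
\int\langle v,G\rangle\,d\gamma=\int\sum_{i,j}\tau_{ij}\,\partial_{x_j'}G_i\,d\gamma. \tag{12}
$$
Since $v$ and $\tau$ are bounded, (12) extends to $G\in W^N$.

Define $v'$ and $\tau'$ by exchanging the roles of $x$ and $x'$, and put
$$
\mathbf A=\begin{pmatrix}I&-\tau\\-\tau'&I\end{pmatrix},\qquad c_k=\big(b_k(x)-v,\ b_k(x')-v'\big).
$$
The fields $c_k$ are bounded, and $\langle\mathbf Az,z\rangle\ge(1-\epsilon)|z|^2$. On $\{r\ge1\}$ we have $\tilde u_k=u_k/r$, and likewise after the exchange. Hence
$$
\sum_ku_kc_k=0\quad\text{on }\{r\ge1\}. \tag{13}
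$$

*Step 2: An admissible perturbation.* On $W$ consider the bounded bilinear forms
$$
a_k(y,f)=\int\langle\mathbf A\nabla y-y\,c_k,\nabla f\rangle\,d\gamma .
$$
They satisfy $a_k(f,f)\ge\frac{1-\epsilon}2\|\nabla f\|^2-C\|f\|^2$. For small $h>0$, the Lax–Milgram theorem therefore gives a unique $u_k^h\in W$ with
$$
\int u_k^hf\,d\gamma+h\,a_k(u_k^h,f)=\int u_kf\,d\gamma\qquad(f\in W). \tag{14}
$$
We claim that $u^h\in\mathcal U$, and that $u^h\to u$ in $L^2(\gamma)^m$ as $h\to0$.

The choice $f=\min(u_k^h,0)$ gives $\|f\|^2+h\,a_k(f,f)\le0$. Hence $u_k^h\ge0$.

Next let $f\in C_c^\infty(\mathbb R^N)$ be a function of $x$ alone. By (12) with $G=u_k^h\nabla f$, the terms of $a_k(u_k^h,f)$ involving $\tau$ and $v$ cancel. So the marginal $y(x)=\int u_k^h\,\gamma_N(dx')$ solves
$$
\int yf\,d\gamma_N+h\int\langle\nabla y-y\,b_k,\nabla f\rangle\,d\gamma_N=\int w_kf\,d\gamma_N .
$$
For small $h$ this equation is coercive on $W^{1,2}(\gamma_N)$. It is solved by $w_k$, because $\nabla w_k=w_kb_k$. Thus $y=w_k$. The other marginal is treated in the same way, so $u^h\in\mathcal U$.

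Finally, the choice $f=u_k^h$ in (14) gives
$$
(1-Ch)\|u_k^h\|^2+\tfrac{1-\epsilon}2\,h\,\|\nabla u_k^h\|^2\le\|u_k\|\,\|u_k^h\| .
$$
Hence $\limsup_{h\to0}\|u_k^h\|\le\|u_k\|$ and $h\|\nabla u_k^h\|\to0$. By (14), $u_k^h\to u_k$ weakly. The bound on the norms makes the convergence strong.

*Step 3: Conclusion.* Put $r^h=\sum_ku_k^h$, $f^h=(r^h-1)_+$ and $R^h=\sum_ku_k^hc_k$. By minimality of $u$, convexity of $z\mapsto(z-1)_+^2$, and (14) summed over $k$,
$$
0\le\tfrac12\big(\Lambda(u^h)-\Lambda(u)\big)\le\int(r^h-r)f^h\,d\gamma=-h\int\langle\mathbf A\nabla f^h-R^h,\nabla f^h\rangle\,d\gamma .
$$
Consequently
$$
(1-\epsilon)\|\nabla f^h\|\le\|R^h\,1\{r^h>1\}\| .
$$
The right side tends to zero. Indeed, $R^h\to\sum_ku_kc_k$ in $L^2(\gamma)$, this limit vanishes on $\{r\ge1\}$ by (13), and $\gamma(r^h>1,\ r<1)\to0$.

Since $f^h\to(r-1)_+$ in $L^2(\gamma)$, the Gaussian Poincaré inequality shows that $(r-1)_+$ is constant. As $\int r\,d\gamma=1$, this forces $r=1$. □

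### 4.3 Proofs for Sect. 2

#### 4.3.1 Proof of Theorem 1

By scaling we may take $\sigma=1$. We use the following observation twice. If, for a sequence of triples, the laws of the three pairs converge weakly, then the triples are tight, and every limit point has the limiting pair laws. (When $H=\ell^2$, the observation lies in $\mathbb R^{\mathbb N}$ with the product topology.)

In particular, the set of laws $\pi$ for which the theorem holds is weakly closed. So we may assume that $\pi=\gamma_N\circ T^{-1}$. By truncating coordinates, projecting onto a ball, mollifying and rescaling, we may also assume that $T$ takes values in some $\mathbb R^L$ and is smooth, bounded and $\epsilon$-Lipschitz with $0<\epsilon<1$. Any remaining coordinates of $Y$ can be taken to be independent noise.

Partition $\mathbb R^L$ into sets $E_1,\dots,E_m$, namely the grid cubes of side $1/j$ in $[-j,j)^L$ and the complement of that box. Put $w_k(x)=\Pr(T(x)+\xi\in E_k)$. These functions are smooth and bounded away from zero. With $B=\nabla T(x)$,
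$$
\nabla w_k(x)=\mathbb E\big[B^T\xi\,1\{T(x)+\xi\in E_k\}\big].
$$
Hence the scores are bounded. Condition (11) holds with $K$ the index of the cell containing $T(x)+\xi$ and with
$$
Z=\epsilon^{-1}\big(B^T\xi+(\epsilon^2I-B^TB)^{1/2}\xi'\big),
$$
where $\xi'\sim\gamma_N$ is independent of $\xi$.

Take $(\eta,\eta',K)$ from Proposition 2, choose points $y_k\in E_k$, and consider the triple $(T(\eta),T(\eta'),y_K)$. Its first two components have law $\pi\otimes\pi$. As $j\to\infty$, each of the other two pairs converges in law to $(T(\eta),T(\eta)+\xi)$, with $\xi$ independent of $\eta$. Any limit point is the required triple. □

We record a consequence. Let $\pi\in\mathcal L_\sigma$ have mean $c$, let $\ell$ be a convex loss and let $\delta$ be an estimator. Since $\vartheta-\vartheta'=(\vartheta-\delta(Y))+(\delta(Y)-\vartheta')$, Jensen's inequality and Theorem 1 give
$$
\mathbb E\,\ell\Big(\frac{\vartheta-c}2\Big)\le\mathbb E\,\ell\Big(\frac{\vartheta-\vartheta'}2\Big)\le\int\mathbb E_\theta\,\ell(\delta-\theta)\,\pi(d\theta). \tag{15}
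$$

#### 4.3.2 Proof of Theorem 2

Write $\hat\theta(\theta,\xi)$ for the MLE based on $\theta+\sigma\xi$, and $\Pi$ for the metric projection onto $\Theta$. If $H$ is finite-dimensional, then $\hat\theta(\theta,\xi)=\Pi(\theta+\sigma\xi)$. If $H=\ell^2$, let $\xi^{(N)}$ retain the first $N$ coordinates of $\xi$. By Condition 1, the criterion functions based on $\xi^{(N)}$ converge uniformly on the compact set $\Theta$. Their limit is continuous and strictly concave. Hence, almost surely and for all $\theta$,
$$
\hat\theta(\theta,\xi)=\lim_{N\to\infty}\Pi(\theta+\sigma\xi^{(N)}). \tag{16}
$$

Since $\Pi$ is 1-Lipschitz, the law $\pi$ of $\hat\theta$ under $Q_{\theta_0}$ belongs to $\mathcal L_\sigma$. It is carried by $\Theta$. For the triple of Theorem 1 and any estimator $\delta$,
$$
d(\vartheta,\vartheta')\le d(\delta(Y),\vartheta)+d(\delta(Y),\vartheta'). \tag{17}
$$
The left side has the law of $d(\hat\theta,\hat\theta')$. Each term on the right has the law of the error of $\delta$ when the parameter is drawn from $\pi$. This proves (2) and (3).

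For sharpness, let $\Theta$ be the $\ell^1$-ball of radius $a$ in $\mathbb R^N$, let $d$ be the $\ell^1$-distance, and let $\theta_0=0$. The estimator $0$ has maximal risk $a$. As $a\to0$, the vector $\hat\theta/a$ converges almost surely to a uniformly distributed vertex of the unit ball. Hence $\mathbb E\,d(\hat\theta,\hat\theta')/a\to2-1/N$. □

#### 4.3.3 Proof of Theorem 3

Put $s=1/\sqrt2$. For $c\in\Theta$ consider the random map
$$
G_\xi(v)=\hat\theta\big(c+s(v-c),\xi\big),\qquad v\in\Theta .
$$
By (16) it is an $s$-contraction of the compact set $\Theta$. For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the limit
$$
V_c=\lim_{j\to\infty}G_{\xi_1}\circ\dots\circ G_{\xi_j}(c)
$$
therefore exists. If $\xi$ is independent of $V_c$, then $G_\xi(V_c)$ has the law of $V_c$.

Induction on $j$ gives $|V_c-V_{c'}|\le|c-c'|$. So $c\mapsto\mathbb EV_c$ is a continuous map of $\Theta$ into itself, and Schauder's theorem provides a fixed point $c$. Let $\pi$ be the law of
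$$
\vartheta=c+s(V_c-c).
$$
It is carried by $\Theta$ and has mean $c$.

Consider a finite composition in which each $\xi_i$ is truncated as in (16). It is $\sigma s^{i-1}$-Lipschitz in $\xi_i$. By the Cauchy–Schwarz inequality it is jointly Lipschitz with constant $\sigma(1-s^2)^{-1/2}=\sigma/s$. Passing to the limit shows that $\pi\in\mathcal L_\sigma$.

When the parameter is $\vartheta$, the MLE is $G_\xi(V_c)$. It can thus be written as $c+\sqrt2(\vartheta_1-c)$, where $\vartheta_1$ has law $\pi$. Hence
$$
\frac{\hat\theta-\vartheta}{2+2\sqrt2}=\frac{\sqrt2}{1+\sqrt2}\cdot\frac{\vartheta_1-c}2+\frac1{1+\sqrt2}\cdot\frac{c-\vartheta}2 .
$$
Since $\ell$ is convex and even, (4) follows from (15). □

#### 4.3.4 Proof of Theorem 4

Put $\sigma=n^{-1/2}$. Constants and stochastic order symbols below are uniform in $\mathcal P$, in $p_0$ and in the choice of maximizer. Let $F_0$ and $F_n$ be the true and the empirical distribution functions. We use two published results.

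(a) *Komlós–Major–Tusnády* [11]. The sample can be coupled with a Brownian bridge $\mathbb B$ so that
$$
\|\sqrt n(F_n-F_0)-\mathbb B\circ F_0\|_\infty=O_{\mathbb P}(\sigma\log n).
$$

(b) *Nussbaum* [17]. Consider the densities on $[0,1]$ that lie in a fixed Hölder ball of order greater than $1/2$ and are bounded below by a fixed positive constant. For these, the experiment of $n$ independent observations is asymptotically equivalent to observing $2\sqrt p$ in white noise of level $\sigma$.

Since $t>1$, the Sobolev embedding shows that (b) applies to $\mathcal P_t$. So there are Markov kernels $\mathcal K_n$ such that
$$
\sup_{p\in\mathcal P_t}\|\mathcal K_nQ_{2\sqrt p}-\mathbb P_p^n\|_{TV}\to0. \tag{18}
$$
Here $L^2(0,1)$ is identified with $\ell^2$ through the cosine basis.

*Step 1: Preliminary bounds.* For $f\in W_2^1(0,1)$ put
$$
\nu_n(f)=\sqrt n(\mathbb P_n-\mathbb P)f=-\int f'\sqrt n(F_n-F_0),\qquad\mathbb G(f)=-\int f'\,\mathbb B\circ F_0,
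$$
where $\mathbb P_n$ is the empirical measure and $\mathbb P$ has density $p_0$. The process $\mathbb G$ is centred Gaussian with covariance $\operatorname{Cov}_{\mathbb P}$. By (a),
$$
|\nu_n(f)-\mathbb G(f)|\le O_{\mathbb P}(\sigma\log n)\,\|f'\|_1. \tag{19}
$$

Fix $\kappa$ with $1/2<\kappa<\min(3/5,\,t-1/2)$. The function $\mathbb B\circ F_0$ vanishes at 0 and 1, and its Hölder constant of order $1-\kappa$ is $O_{\mathbb P}(1)$. Approximate it by its piecewise linear interpolant on a grid with mesh between $h/2$ and $h$, and integrate by parts in the term containing the interpolant. Together with (19), this gives
$$
|\nu_n(f)|\le O_{\mathbb P}(1)\,h^{-\kappa}\big(\|f\|_1+h\|f'\|_1\big) \tag{20}
$$
simultaneously for all $f\in W_2^1(0,1)$ and all $h\in[1/n,1]$.

If $f$ is a difference of two elements of $\mathcal P_t$, the Sobolev interpolation inequalities (see [14]) give, for $0<h\le1$,
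$$
\|f\|_{1,2}\le C\|f\|_2^{1-1/t}\le C\,\frac{\|f\|_2+h^t}h,\qquad\|f\|_\infty\le C\|f\|_2^{1-1/(2t)}. \tag{21}
$$
Multiplication by $1/p$ or by $1/\sqrt p$ is bounded on $L^2$ and on $W_2^1$, uniformly in $p\in\mathcal P_t$.

By convexity of $\mathcal P$, the MLE satisfies $\mathbb P_n((\hat p_n-p)/\hat p_n)\ge0$ for every $p\in\mathcal P$. Put $e=\hat p_n-p_0$. Since $\int(\hat p_n-p)=0$, this inequality reads
$$
\int\frac{(\hat p_n-p)\,e}{\hat p_n}\le\sigma\,\nu_n\Big(\frac{\hat p_n-p}{\hat p_n}\Big)\qquad(p\in\mathcal P). \tag{22}
$$
Take $p=p_0$, and apply (20) and (21) with $h=\sigma^{1/(t+\kappa)}$. With $\rho=\sigma^{t/(t+\kappa)}$ we get $\|e\|_2^2\le O_{\mathbb P}(\rho)(\|e\|_2+\rho)$. Therefore
$$
\|e\|_2=O_{\mathbb P}(\rho),\qquad\|e^2\|_2=O_{\mathbb P}\big(\rho^{2-1/(2t)}\big)=o_{\mathbb P}(\sigma), \tag{23}
$$
where the last step uses $\kappa<t-1/2$.

*Step 2: Approximation by a Gaussian MLE.* Put $\theta(p)=(p-p_0)/\sqrt{p_0}$ and $\Theta=\theta(\mathcal P)$. This set is convex, compact in $L^2$ and bounded in $W_2^1$. So $\sum_kk^2\theta_k^2$ is bounded on $\Theta$, and Condition 1 follows from the Cauchy–Schwarz inequality.

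The process $\theta\mapsto\mathbb G(\theta/\sqrt{p_0})$ on $\Theta$ has covariance $\langle\theta,\theta'\rangle$, and its paths are continuous by (21). Let $\tilde p$ maximize
$$
\sigma\,\mathbb G\Big(\frac{p-p_0}{p_0}\Big)-\frac12\int\frac{(p-p_0)^2}{p_0}
$$
over $\mathcal P$. Then $\theta(\tilde p)$ has the law of the MLE over $\Theta$ in the model (1) at the parameter 0. By Sect. 4.3.2, this law belongs to $\mathcal L_\sigma$.

We claim that $\Delta=\hat p_n-\tilde p$ satisfies
$$
\|\Delta\|_2=o_{\mathbb P}(\sigma). \tag{24}
$$
Optimality of $\tilde p$ gives $\sigma\mathbb G(\Delta/p_0)\le\int\Delta(\tilde p-p_0)/p_0$. Combine this with (22) for $p=\tilde p$, and use $1/\hat p_n=1/p_0-e/(p_0\hat p_n)$. We obtain
$$
\int\frac{\Delta^2}{p_0}\le\int\frac{\Delta\,e^2}{p_0\hat p_n}+\sigma(\nu_n-\mathbb G)\Big(\frac\Delta{p_0}\Big)-\sigma\nu_n\Big(\frac{\Delta\,e}{p_0\hat p_n}\Big). \tag{25}
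$$

Fix $a>0$ and take $h=\sigma^{1/t}$. On the event $\{\|\Delta\|_2\ge a\sigma\}$, (21) gives $\|\Delta\|_{1,2}\le C_a\|\Delta\|_2/h$. Also $\|e\|_{1,2}=O_{\mathbb P}(\rho/h)$, because $\rho\ge\sigma$. By the product rule, the function $f=\Delta e/(p_0\hat p_n)$ then satisfies
$$
\|f\|_1+h\|f'\|_1\le O_{\mathbb P}(\rho)\|\Delta\|_2 .
$$
By (23), (19) and (20), the right side of (25) is, on this event, at most
$$
\sigma\|\Delta\|_2\Big(o_{\mathbb P}(1)+O_{\mathbb P}\big(\sigma^{1-1/t}\log n\big)+O_{\mathbb P}\big(\sigma^{t/(t+\kappa)-\kappa/t}\big)\Big).
$$
Both exponents are positive, since $t>1$ and $\kappa/t<3/5$. The left side of (25) is at least a constant times $\|\Delta\|_2^2$. So the probability of the event tends to zero, which proves (24).

Now use the identity
$$
2\sqrt{p_0}+\theta(p)-2\sqrt p=\frac{(\sqrt p-\sqrt{p_0})^2}{\sqrt{p_0}}
$$
with $p=\hat p_n$. Together with (23) and (24), it yields
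$$
\big\|2\sqrt{p_0}+\theta(\tilde p)-2\sqrt{\hat p_n}\big\|_2=o_{\mathbb P}(\sigma). \tag{26}
$$

*Step 3: The coupling.* Theorem 1 provides independent copies $\tilde p,\tilde p'$ and an observation $Y$ whose conditional law is $Q_{\theta(\tilde p)}$ given $\tilde p$ and $Q_{\theta(\tilde p')}$ given $\tilde p'$. Using fresh, independent randomness, generate $\hat p_n$ from $\tilde p$ and $\hat p_n'$ from $\tilde p'$ according to the conditional law of Step 2. Then $\hat p_n$ and $\hat p_n'$ are independent copies of the MLE. The law of $Y$ given $(\tilde p,\hat p_n)$ is still $Q_{\theta(\tilde p)}$, and likewise for the primed pair.

Let $X^*\in(0,1)^n$ be obtained by applying $\mathcal K_n$ to $Y+2\sqrt{p_0}$. Recall that $\|Q_\theta-Q_{\theta'}\|_{TV}\le|\theta-\theta'|/\sigma$. By (26) and (18), each of the pairs $(\hat p_n,X^*)$ and $(\hat p_n',X^*)$ is therefore within $o(1)$, in total variation, of the law
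$$
\Pr(\hat p_n\in dp)\,\mathbb P_p^n(dx).
$$
If $d(\hat p_n,\hat p_n')>2r$, then $\delta(X^*)$ is at distance greater than $r$ from $\hat p_n$ or from $\hat p_n'$. The union bound gives (5), with an error that does not depend on $d$, $r$ or $\delta$. □

### 4.4 Proofs for Sect. 3

*Proof of Corollary 1* Apply (15) with $\pi$ the law of $\hat\theta$ under $Q_{\theta_0}$. The statement for norms then follows from Jensen's inequality and the triangle inequality. □

*Proof of Corollary 2* Take expectations in (17) for the first inequality. The second holds because an average over $\theta'$ is at least the infimum over $\theta'$. □

*Proof of Corollary 3* Theorem 4 gives $d(\hat p_n,\hat p_n')=O_{\mathbb P}(r_n)$. By Fubini's theorem there are $C_0<\infty$ and, for all large $n$, points $c_n\in\mathcal P$ with $\Pr(d(\hat p_n',c_n)\le C_0r_n)\ge1/2$. Independence and the triangle inequality then give, for every $C>0$,
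$$
\Pr\big(d(\hat p_n,c_n)>(C+C_0)r_n\big)\le2\Pr\big(d(\hat p_n,\hat p_n')>Cr_n\big).
$$
This proves the claim. □
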